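# Learning the Bundle Without Selling It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that offers an ancillary product only after a focal product has been bought never sees a response to a price for the pair. It may still have to decide from such sales whether to bundle for good. We ask how much unbundled sales reveal about the bundle when the valuation distribution is unknown. Up to logarithmic factors, finding an $\epsilon$-optimal bundle price takes $\epsilon^{-5/2}$ unbundled offers for independent valuations with bounded densities, $\epsilon^{-3}$ for general independent valuations, and $\epsilon^{-5}$ for correlated ones. Offering the bundle itself takes $\epsilon^{-3}$ in all three cases, so in the first case the bundle is learned faster by not selling it. With one irreversible switch to bundling, the minimax regrets are $\tilde\Theta(T^{5/7})$, $\tilde\Theta(T^{3/4})$ and $\tilde\Theta(T^{5/6})$. For both independent classes we also find the exact exponent for every fixed number of switches.

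## 1 Introduction

An airline can sell a ticket and then offer a checked bag, or it can post one fare covering both. Prices are easy to revise, but the sale format is not. Wang, Li and Talluri [19] therefore proposed a *one-switch* setting, in which the seller starts unbundled and may move to bundling once. They obtained regret $\tilde O(\sqrt T)$ for linear utilities with known log-concave shock distributions.

In their model, the parameters estimated from unbundled sales determine the demand for the bundle. Without known shock distributions the link is less direct. An unbundled offer tests whether each valuation exceeds its own price, whereas the bundle depends on their sum. Moreover, the informative offers need not be the profitable ones. In this paper we determine the cost of this indirect learning.

Our contributions are the following.

1. We find the number of unbundled offers needed to price the bundle. A non-adaptive design is optimal up to a logarithm, and the lower bounds hold even for adaptive sellers who also make many bundled offers. With independent valuations and bounded densities, unbundled offers are polynomially more informative about the bundle than bundled offers are.
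2. We find the minimax regret of the one-switch setting in three nonparametric classes. Each exponent exceeds the exponent $2/3$ of single-product pricing.
3. For independent valuations, we find the minimax exponent for every fixed number of switches. For correlated valuations we prove that a second switch strictly lowers the exponent, although our bounds beyond one switch do not match.

The table omits logarithmic factors.

| Valuations | Unbundled offers to price the bundle | Regret, one switch | Regret, two switches |
|---|---|---|---|
| Independent, bounded densities | $\epsilon^{-5/2}$ | $T^{5/7}$ | $T^{15/22}$ |
| Independent | $\epsilon^{-3}$ | $T^{3/4}$ | $T^{9/13}$ |
| Arbitrary | $\epsilon^{-5}$ | $T^{5/6}$ | between $T^{5/7}$ and $T^{10/13}$ |

After the literature review (§2) and the model (§3), we treat pure unbundling in §4, one switch in §5 and several switches in §6. Proofs are in the appendices.

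## 2 Literature Review

### 2.1 Pricing of bundles and ancillaries

Bundling and add-on pricing are classical topics when demand is known [1, 8, 11]. Simchi-Levi, Sun and Zhang [16] study learning with add-on discounts. The closest work is [19], from which we take the purchase process, the additive bundle valuation and the one-switch benchmark. We drop its customer features and make the whole valuation distribution unknown.

### 2.2 Learning from posted prices

For one product, the minimax regret is $\tilde\Theta(T^{2/3})$ [13], and finding an $\epsilon$-optimal price takes $\tilde\Theta(\epsilon^{-3})$ offers [14]. We reuse the device of [13] of hiding a bump in a flat revenue curve. Pricing queries have also been studied for a unit-demand buyer [18] and for one price posted to several buyers [6].

Castiglioni, Lunghi and Marchesi show that $\tilde O(\epsilon^{-3})$ one-bit queries approximate a multivariate distribution function on a fine grid in fixed dimension [4]. They also obtain regret $\tilde O(T^{7/10})$ for objectives built on a bivariate one [5]. Their queries resemble our unbundled offers, but their targets are probabilities that can be queried directly. The demand for a bundle is not of this kind, and Theorem 1 shows that it can be much harder to learn.

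Our exponent $5/2$ comes from a bilinear error term, as in the estimation of quadratic functionals [3]. Random-sign priors are standard there and in nonparametric testing [12]. Our lower bound must in addition handle adaptively chosen prices.

### 2.3 Bandits with limited switches

Limits on price changes are studied in [7], batched bandits in [10, 15], and switching budgets by Simchi-Levi and Xu [17]. Our growing phases, and the covering argument in the regret lower bound, follow the last three papers. The exponent $2/(3-3^{-S})$ in Theorem 3 also appears in the lower bound of [9] for one-dimensional Lipschitz bandits with $S+1$ batches. In our problem prices are fully adaptive and one format carries information about the other, so those lower bounds do not apply.

## 3 Model

In each period $t=1,\dots,T$, a customer draws valuations $(V_f,V_a)\in[0,1]^2$ from an unknown law $P$, independently of the past. The seller chooses a format $A_t\in\{u,b\}$ and makes an offer.

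- An *unbundled* offer consists of prices $p,q\in[0,1]$. The seller observes $d_f=\mathbf 1\{V_f\ge p\}$ and $d_a=\mathbf 1\{V_f\ge p,\ V_a\ge q\}$, and earns $pd_f+qd_a$.
- A *bundled* offer consists of a price $z\in[0,2]$. The seller observes $d_b=\mathbf 1\{V_f+V_a\ge z\}$ and earns $zd_b$.

### 3.1 Assumptions

**Assumption 1 (Distribution).** The seller knows that $P$ belongs to a given one of the following classes, each of which has an index $\gamma$.

- $\mathcal P_{\rm den}$, with $\gamma=5/2$: the valuations are independent and have densities bounded by a fixed $L\ge60$.
- $\mathcal P_{\rm ind}$, with $\gamma=3$: the valuations are independent.
- $\mathcal P_{\rm all}$, with $\gamma=5$: the law is arbitrary.

The condition $L\ge 60$ is used only in the lower bounds.

### 3.2 Selling strategy with a known distribution

Write
$$H(p,q)=P(V_f\ge p,\ V_a\ge q),\qquad G(z)=P(V_f+V_a\ge z),$$
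and let $\bar F_f(p)=H(p,0)$ and $\bar F_a(q)=H(0,q)$. The expected revenues are
$$r_u(p,q)=p\bar F_f(p)+qH(p,q),\qquad r_b(z)=zG(z).$$
Denote their maxima by $r_u^*$ and $r_b^*$. A seller who knows $P$ earns $r^*=\max\{r_u^*,r_b^*\}$ per period. The *gap* of an offer is $r^*$ minus its expected revenue.

### 3.3 Performance measure

Set $A_0=u$. An *$S$-switch policy* has $A_t\ne A_{t-1}$ for at most $S$ values of $t$, and may change prices freely. Its regret is $Tr^*$ minus its expected total revenue, which equals the expected sum of its gaps. The minimax regret over a class $\mathcal P$ is
$$\mathcal R_S(T)=\inf_{S\text{-switch }\pi}\ \sup_{P\in\mathcal P}\ \mathrm{Reg}_T^\pi(P).$$
Positive constants $c,C$ may change from line to line. They may depend on $L$ and, in the lower bounds, on $S$.

## 4 Pure Unbundling

We first ignore the revenue lost while experimenting, and count the offers needed to price the bundle.

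### 4.1 Estimation Algorithm

For an integer $K$, let $X=\lfloor KV_f\rfloor$ and $Y=\lfloor KV_a\rfloor$. Put $H_{kl}=H(k/K,l/K)$, which is zero if an index exceeds $K$. Splitting according to the value of $X$ gives
$$g_s:=P(X+Y\ge s)=H_{s0}+\sum_{k=0}^{s-1}\left(H_{k,s-k}-H_{k+1,s-k}\right),\qquad 0\le s\le 2K. \tag{1}$$

**Algorithm 1 (Bundle estimation).** The inputs are an accuracy $\epsilon$ and a failure probability $\rho$. Set $K=\lceil6/\epsilon\rceil$ and $\ell=\log(K/\rho)$, and let $C_0$ be a large constant.

1. For $\mathcal P_{\rm all}$, post each pair $(k/K,l/K)$, $0\le k,l\le K$, for $m=\lceil C_0K^3\ell\rceil$ periods. Let $\hat H_{kl}$ be the average of $d_a$.
2. For the independent classes, instead post each of $(k/K,0)$ and $(0,k/K)$, $1\le k\le K$, for $m=\lceil C_0K^{\gamma-1}\ell\rceil$ periods. Let $\hat U_k$ and $\hat W_k$ be the respective averages of $d_a$. Set $\hat U_0=\hat W_0=1$ and $\hat H_{kl}=\hat U_k\hat W_l$.
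3. Compute $\hat g_s$ from (1). Return $\hat r_b=\max_s(s/K)\hat g_s$ and a maximizing price $\hat z=s/K$.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) For $\epsilon,\rho\in(0,1/2)$, Algorithm 1 makes $O\big(\epsilon^{-\gamma}\log\frac1{\epsilon\rho}\big)$ offers, all unbundled. With probability at least $1-\rho$,*
$$|\hat r_b-r_b^*|\le\epsilon\qquad\text{and}\qquad r_b(\hat z)\ge r_b^*-\epsilon .$$

*(b) There is $c>0$ such that, for all small $\epsilon$, no adaptive procedure making at most $c\epsilon^{-\gamma}$ unbundled offers and at most $c\epsilon^{-3}/\log(1/\epsilon)$ bundled offers returns an $\epsilon$-optimal bundle price with probability at least $2/3$ for every law in the class.*

Testing a grid of bundle prices directly takes $O(\epsilon^{-3}\log(1/\epsilon))$ offers, and by (b) this is nearly optimal for a seller who only bundles. Unbundled offers are thus the better experiment in $\mathcal P_{\rm den}$, an equally good one in $\mathcal P_{\rm ind}$, and the worse one in $\mathcal P_{\rm all}$.

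### 4.2 Analysis

The upper bound rests on the following estimate.

**Lemma 1 (Estimation Error).** *Let $\theta$ be the largest point mass of $X$ or $Y$. With probability at least $1-\rho$,*
$$\max_s|\hat g_s-g_s|\le\begin{cases}C\sqrt{K\ell/m}&\text{under step 1},\\[2pt] C\left(\sqrt{\theta\ell/m}+\sqrt K\,\ell/m\right)&\text{under step 2}.\end{cases}$$

Bounded densities give $\theta\le L/K$. The error in each marginal is then averaged out by the other marginal, and the product of the two errors dominates.

All our lower bounds come from one construction, of which this section needs only the case $S=1$. Let $i_j=u$ for odd $j$ and $i_j=b$ for even $j$. Whenever the construction is used, valuations and prices are multiplied by 30.

**Lemma 2 (Hard Instances).** *Fix a class and $S\ge1$. Let $K_1\le\dots\le K_S$ be integers with $K_1\to\infty$, and put $\epsilon_j=1/(2K_j)$. For $\mathcal P_{\rm den}$, assume $\epsilon_1^3\log K_1=o(\epsilon_S^2)$. There are a constant $c_0>0$, a set of offers called costly, and priors $\Pi_0,\dots,\Pi_S$ on the class with the following properties, for $1\le j\le S$.*

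*(i) Under every law in their supports, every costly offer has gap at least $0.02$.*

*(ii) Under $\Pi_0$, with probability $1-o(1)$,*
$$r^*_{i_{S+1}}+c_0\epsilon_S/2\le r^*_{i_S}\le10+c_0\epsilon_S .$$

*(iii) Under $\Pi_j$, with probability $1-o(1)$,*
$$r^*_{i_j}\le10+c_0\epsilon_j\qquad\text{and}\qquad r^*_{i_{j+1}}\ge10+4c_0\epsilon_j .$$

*(iv) Suppose a finite-horizon policy always makes at most $n$ costly offers in format $i_j$ and at most $m$ offers in format $i_{j+1}$, where $m\ge n$ if $j\ge2$. Then the laws $\mathbb P_0,\mathbb P_j$ of its history under $\Pi_0,\Pi_j$ satisfy*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)^2\le C\left(n\epsilon_j^\gamma+m\epsilon_j^3\log K_j\right).$$

The construction starts from a near tie between the formats, with an interval of optimal prices in each. It then raises the bundle demand by order $\epsilon$ near one of about $1/\epsilon$ prices. The three classes hide this change in different ways.

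- In $\mathcal P_{\rm ind}$, an atom of $V_f$ passes a single bump of $\bar F_a$ on to $G$.
- In $\mathcal P_{\rm all}$, changes of size $\epsilon^2$ in $H$ accumulate along a line $p+q=\text{const}$.
- In $\mathcal P_{\rm den}$, each marginal carries about $1/\epsilon$ bumps with random signs, and the two sign sequences are correlated at one unknown shift. Reading a sign takes $\epsilon^{-2}$ offers. As in the birthday problem, about $\epsilon^{-1/2}$ signs must be read before a correlated pair is seen.

## 5 One-Switch Setting

### 5.1 One-Switch Algorithm

We need a pricing routine for each format. Put $\kappa=3$ for the independent classes and $\kappa=4$ for $\mathcal P_{\rm all}$.

**Lemma 3 (Pricing Within a Format).** *For each format $i$ there is a learner using only that format whose average realized revenue $\hat\mu(n)$ over its first $n$ periods satisfies, with probability at least $1-1/T$,*
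$$|\hat\mu(n)-r_i^*|\le w(n):=\Lambda n^{-1/\kappa}\quad\text{for all }n\le T,$$
*where $\Lambda=C\sqrt{\log T}\ge1$.*

Suppose that $\nu$ estimates the optimal revenue of the other format to within $\Delta$. As in [19], the seller leaves the current format once the confidence intervals separate:
$$\hat\mu(n)+w(n)<\nu-\Delta. \tag{2}$$

**Algorithm 2 (One switch).** Set $\epsilon=T^{-1/(\gamma+1)}$ and $\Delta=\Lambda\epsilon$.

1. Run Algorithm 1 with accuracy $\epsilon$ and $\rho=1/T$. Set $\nu=\hat r_b$.
2. Run the unbundled learner until (2) holds.
3. Switch, and run the bundled learner for the remaining periods.

### 5.2 Regret Analysis

**Theorem 2.** *Under Assumption 1, for all large $T$,*
$$c\,T^{\gamma/(\gamma+1)}/\log T\ \le\ \mathcal R_1(T)\ \le\ C\,T^{\gamma/(\gamma+1)}\log T,$$
*and Algorithm 2 attains the upper bound. The exponent is $5/7$ for $\mathcal P_{\rm den}$, $3/4$ for $\mathcal P_{\rm ind}$ and $5/6$ for $\mathcal P_{\rm all}$.*

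Step 1 costs $O(\epsilon^{-\gamma}\log T)$. The next lemma bounds the cost of step 2.

**Lemma 4 (Single-Phase Regret).** *Suppose the event of Lemma 3 holds and $\nu$ is within $\Delta$ of the other format's optimal revenue. If (2) holds at $n$, the other format is strictly better. If it fails at $n$, then*
$$n\big(r^*-\hat\mu(n)\big)\le\underbrace{2n\Delta}_{\text{strategy regret}}+\underbrace{n\,w(n)}_{\text{pricing regret}}.$$

The choice of $\epsilon$ balances $\epsilon^{-\gamma}$ against $T\epsilon$. Lemma 2 shows that this trade-off is unavoidable, because there only costly unbundled offers reveal whether the bundle is better.

**Remark 1.** For $\mathcal P_{\rm all}$ and $S=1$, the hard laws have bounded joint densities and common marginals. The exponents $5$ and $5/6$ therefore persist even if the seller is told both marginal distributions.

## 6 Multi-Switch Setting

### 6.1 Algorithm

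With more switches, each phase leaves behind a more accurate reference value for the next. Define
$$a_1=\frac1\gamma,\qquad a_{j+1}=\frac{1+a_j}{\kappa},\qquad e_S(\gamma,\kappa)=\frac1{1+a_S}. \tag{3}$$
The sequence $a_j$ increases strictly to $1/(\kappa-1)$.

**Algorithm 3 ($S$ switches).** Set $R=T^{e_S(\gamma,\kappa)}$. Run Algorithm 1 with accuracy $R^{-a_1}$ and $\rho=1/T$, and set $\nu=\hat r_b$. In phase $j=1,\dots,S$, set $\Delta=\Lambda R^{-a_j}$ and start a fresh learner for format $i_j$. After the $n$th period of the phase:

1. If (2) holds, switch and run a fresh learner for the other format until time $T$.
2. Otherwise, if $n=\lceil R^{1+a_j}\rceil$, set $\nu=\hat\mu(n)$ and begin phase $j+1$.

Since $R^{1+a_S}=T$, phase $S+1$ is never reached, so there are at most $S$ switches. For $S=1$ this is Algorithm 2.

### 6.2 Regret Analysis

**Theorem 3.** *Under Assumption 1, Algorithm 3 has regret $O\big(S\,T^{e_S(\gamma,\kappa)}\log T\big)$. For every fixed $S\ge1$,*
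$$\mathcal R_S(T)=\Omega\big(T^{e_S(\gamma,3)}/\log T\big).$$
*In particular,*
$$\mathcal R_S(T)=\tilde\Theta\Big(T^{\frac{10}{15-3^{1-S}}}\Big)\ \text{ on }\mathcal P_{\rm den},\qquad \mathcal R_S(T)=\tilde\Theta\Big(T^{\frac{2}{3-3^{-S}}}\Big)\ \text{ on }\mathcal P_{\rm ind}.$$

For independent valuations, $O(\log\log T)$ switches therefore give regret $\tilde O(T^{2/3})$, and no fixed number does. For $\mathcal P_{\rm all}$, a second switch lowers the exponent from $5/6$ to at most $e_2(5,4)=10/13$.

## 7 Comments and Conclusion

The index $\gamma$ measures what unbundled sales reveal about the bundle. It determines the one-switch regret in all three classes and, under independence, the regret for every fixed switching budget. Independence and bounded densities make unbundling the better way to learn the bundle, while correlation makes it much the worse.

Two questions remain. Our bounds for correlated valuations do not match when $S\ge2$. Also, our lower bounds extend to any feature-based model that contains ours, but our algorithms do not use customer features.

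## Appendix A. Analysis of the Hard Instances

This appendix proves Lemma 2. Valuations lie in $[0,30]$. Set
$$\eta=\frac1{100S},\qquad c_0=\frac{\eta^2}{16},\qquad \delta=(-1)^{S+1}c_0\epsilon_S,$$
so that $|\delta|<0.01$. Let $I=[5/4,7/4]$, $J=[10,11]$ and $J'=[20,21]$.

### A1 The base law

Under the base law $P^0$, the valuations are independent. The focal valuation is uniform on $\{1,2\}$ for $\mathcal P_{\rm ind}$, and uniform on $[1,2]$ for the other two classes. For $q\ge0$ define
$$h(q)=10\int_0^\infty\frac{e^{-tq}}{\mathbb E\,e^{tV_f}}\,dt .$$
Fubini's theorem gives
$$\mathbb E\,h(z-V_f)=10/z\qquad(z\ge2). \tag{4}$$
Since $e^{3t/2}\le\mathbb Ee^{tV_f}\le e^{2t}$,
$$\frac{10}{q+2}\le h(q)\le\frac{10}{q+3/2},\qquad \frac{10}{(q+2)^2}\le-h'(q)\le\frac{10}{(q+3/2)^2}. \tag{5}$$
The ancillary valuation has survival function
$$\bar F_a^0(q)=\min\left\{1,\ h(q),\ \frac{9+\delta}{q},\ 30-q\right\},\qquad 0<q\le30 .$$
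By (5), this equals $1$ up to a point $\underline q\in[8,8.5]$, equals $h$ on $[\underline q,13]$, and equals $(9+\delta)/q$ on $[19,22]$. Its density is at most $1$ everywhere and at least $1/50$ on $J\cup J'$.

By (4) and $\bar F_a^0\le h$, we have $r_b(z)\le10$, with equality on $[11,14]$. For both focal laws, $\max_p\bar F_f(p)(p+r)=1+r$ for every $r\ge0$. Hence $r_u^*=10+\delta$, attained at $p=1$ and every $q\in[19,22]$.

The following offers are called *costly*.

- Unbundled offers with $p\in I$. Under $P^0$ they earn at most $\frac34(\frac74+9.01)<8.1$.
- Unbundled offers with $q\in J$. They earn at most $1+110/12.5=9.8$.
- Bundled offers with $z\in[21,23]$. They earn at most $9.01z/(z-2)<9.96$.

### A2 The priors

Fix a scale $j$, and write $K=K_j$ and $\epsilon=\epsilon_j$. Let
$$\phi_x(v)=\big(\epsilon/2-|v-x-\epsilon/2|\big)_+$$
be the tent on $[x,x+\epsilon]$. Put $x_k=5/4+k\epsilon$ for $0\le k<K$, and $y_l=10+l\epsilon$ for $0\le l<2K$. The corresponding tents tile $I$ and $J$.

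The prior $\Pi_j$ is the uniform mixture of priors $\Pi_{j,s}$ over the shifts $K\le s<2K$. For each shift define
$$\Gamma_s(p,q)=\sum_k\phi_{x_k}(p)\,\phi_{y_{s-k}}(q),$$
$$\omega_s(z)=\iint_{p+q\ge z}\partial_p\partial_q\Gamma_s=-\sum_k\int\phi'_{x_k}(p)\,\phi_{y_{s-k}}(z-p)\,dp .$$
The sum $x_k+y_{s-k}=45/4+s\epsilon=:z_s$ does not depend on $k$, so the $K$ terms of $\omega_s$ are equal. Thus $\omega_s$ is supported on $[z_s,z_s+2\epsilon]\subset[11,14]$ and bounded by $K\epsilon^2/4$. Direct integration and the supports give
$$\omega_s(z_s+3\epsilon/2)=K\epsilon^2/8=\epsilon/16,\qquad \sum_s|\omega_s|\le\epsilon,\qquad\sum_s\Gamma_s\le\epsilon^2. \tag{6}$$

The prior $\Pi_0$, and the priors for **odd** $j$, are as follows.

- *Class $\mathcal P_{\rm ind}$.* The prior $\Pi_0$ is concentrated on $P^0$. The prior $\Pi_{j,s}$ adds $\eta\phi_{y_s}$ to $\bar F_a$.
- *Class $\mathcal P_{\rm all}$.* The prior $\Pi_0$ is concentrated on $P^0$. The prior $\Pi_{j,s}$ adds $\eta\,\partial_p\partial_q\Gamma_s$ to the joint density. This preserves the marginals, adds $\eta\Gamma_s$ to $H$, and adds $\eta\omega_s$ to $G$.
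- *Class $\mathcal P_{\rm den}$.* At every odd scale simultaneously, add $\eta\sum_k\sigma_k\phi_{x_k}$ to $\bar F_f$ and $\eta\sum_l\tau_l\phi_{y_l}$ to $\bar F_a$. Each scale has its own signs $\sigma_k,\tau_l\in\{\pm1\}$. Under $\Pi_0$ all signs are independent and uniform. Under $\Pi_{j,s}$ each pair $(\sigma_k,\tau_{s-k})$ at scale $j$ instead has mass function $(1+\sigma\tau/2)/4$, and the pairs and remaining signs are mutually independent. Given the signs, the valuations are independent.

For **even** $j$, in every class, $\Pi_{j,s}$ draws a law from $\Pi_0$ and adds $\eta\phi_{20+s\epsilon}$ to $\bar F_a$. This tent lies in $J'$.

The perturbations change densities by at most $S\eta=1/100$, and only where those densities are at least $1/50$. All these laws are therefore valid. In $\mathcal P_{\rm den}$ the densities are at most $2$, hence at most $60$ after rescaling to $[0,1]$.

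### A3 Proof of (i)–(iii)

All perturbations change $H$ and $G$ by $O(\epsilon_1)$ uniformly. For large $K_1$, costly offers thus earn at most $9.97$, while the offer $(1,19)$ still earns $10+\delta$. This proves (i).

In $\mathcal P_{\rm den}$, the demand $G(z)$ is affine in the focal signs and affine in the ancillary signs. Its mean is therefore $G^0(z)$ under $\Pi_0$, and $G^0(z)+\eta^2\omega_s(z)/2$ under $\Pi_{j,s}$ for odd $j$.

Flipping a sign at scale $j$ changes one survival function by at most $\epsilon_j^2$ in $L^1$. The other density is at most $2$, so $G(z)$ changes by at most $2\epsilon_j^2$. Scale $j$ has at most $3K_j$ independent signs or pairs. By McDiarmid's inequality, given the other scales, $G(z)$ is sub-Gaussian with variance proxy $C\epsilon_j^3$. Since $G$ is 2-Lipschitz, a net of mesh $\epsilon_j^2$ gives, under both $\Pi_0$ and $\Pi_{j,s}$,
$$\mathbb E\Big[\big\|G-\mathbb E[G\mid\text{other scales}]\big\|_\infty^2\ \Big|\ \text{other scales}\Big]\le C\epsilon_j^3\log K_j. \tag{7}$$
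The same argument applied to all scales together gives
$$\mathbb E\|G-\mathbb EG\|_\infty^2\le C\epsilon_1^3\log K_1=o(\epsilon_S^2). \tag{8}$$
In the other two classes, $G$ is deterministic under $\Pi_0$ and under each $\Pi_{j,s}$.

Perturbations in $I$ and $J$ change $r_u$ only at costly offers. Hence $r_u^*=10+\delta$ under $\Pi_0$ and under $\Pi_{j,s}$ for odd $j$. Under $\Pi_0$, (8) gives $|r_b^*-10|\le c_0\epsilon_S/2$ with probability $1-o(1)$. The sign of $\delta$ now yields (ii).

For odd $j$, the mean of $G$ under $\Pi_{j,s}$ exceeds $G^0$ by at least $\eta^2\epsilon_j/32$ at some point of $[11,14]$. In $\mathcal P_{\rm ind}$ take $z=1+y_s+\epsilon_j/2$, where the increase is at least $\eta\epsilon_j/4$. In the other classes use (6). Since $11/32>1/4$, (8) gives $r_b^*\ge10+4c_0\epsilon_j$ with probability $1-o(1)$, uniformly in $s$.

For even $j$, the extra tent changes $r_b$ only at costly prices, so the upper bound on $r_b^*$ under $\Pi_0$ still holds. The offer $(1,\,20+(s+\frac12)\epsilon_j)$ earns at least $10+\delta+10\eta\epsilon_j\ge10+4c_0\epsilon_j$. This proves (iii). $\square$

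### A4 Proof of (iv)

We condition throughout on the policy's internal randomness. Under a product law, we view an unbundled offer as up to two Bernoulli answers: first $d_f$, and then $d_a$ if $d_f=1$.

The perturbations affect $\bar F_f$ only on $I$, $\bar F_a$ only on $J\cup J'$, and $G$ only on $[\underline q+\frac54,\,30+\frac74]$. The last interval lies strictly inside the support $[\underline q+1,32]$ of $V_f+V_a$. On these sets the three functions are uniformly bounded away from $0$ and $1$. So are the probabilities of the three outcomes of an offer in $I\times J$. Since $\mathrm{KL}\le\chi^2$, changing such probabilities by at most $x$ contributes at most $Cx^2$ to the divergence.

Suppose that the changes caused by the $K$ shifts have absolute values summing to at most $x$. Then the contribution of that observation, averaged over $s$, is at most
$$Cx^2/K=2C\epsilon x^2. \tag{9}$$
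By the chain rule, convexity and Pinsker's inequality, the expected sum of the averaged contributions bounds $\mathrm{TV}^2$.

**Even $j$, or odd $j$ in $\mathcal P_{\rm ind}$.** Condition on the signs, if any, which have the same law under both priors. The tents for different shifts have disjoint interiors. So the changes in $\bar F_a(q)$ sum to at most $\epsilon$, and so do the changes in $G(z)=\mathbb E\bar F_a(z-V_f)$. In format $i_j$ only costly offers are affected. By (9), $\mathrm{TV}^2\le C(n+m)\epsilon^3$. This suffices, because either $m\ge n$ or $\gamma=3$.

**Odd $j$ in $\mathcal P_{\rm all}$.** An unbundled offer is affected only if it lies in $I\times J$, and then it is costly. By (6) and (9) it contributes at most $C\epsilon^5$. A bundled offer contributes at most $C\epsilon^3$. Hence $\mathrm{TV}^2\le C(n\epsilon^5+m\epsilon^3)$.

**Odd $j$ in $\mathcal P_{\rm den}$.** Condition on the signs at the other scales, which have the same law under both priors. Let $\mathbb P_{j,s}$ be the law of the history under $\Pi_{j,s}$.

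*Step 1: simplifying the bundled offers.* Define $\mathbb Q_0$ and $\mathbb Q_s$ like $\mathbb P_0$ and $\mathbb P_{j,s}$, with one change. A bundled offer at $z$ is now answered by an independent coin whose bias is the conditional prior mean of $G(z)$. Applying the chain rule given all the signs, and then (7), yields
$$\mathrm{TV}(\mathbb P_0,\mathbb Q_0)^2+\mathrm{TV}(\mathbb P_{j,s},\mathbb Q_s)^2\le Cm\epsilon^3\log K. \tag{10}$$
The coin biases under $\mathbb Q_0$ and $\mathbb Q_s$ differ by $\eta^2\omega_s(z)/2$. By (6) and (9), bundled offers contribute at most $Cm\epsilon^3$ to $K^{-1}\sum_s\mathrm{KL}(\mathbb Q_0\|\mathbb Q_s)$.

*Step 2: the posteriors.* Denote the signs at scale $j$, of either product, by $\chi_e$. An answer depends on them only if it is a focal answer at a price in $I$ or an ancillary answer at a price in $J$. It is then Bernoulli with mean $\alpha+\beta\chi_e$ for a single index $e$, where $e,\alpha,\beta$ are determined by the price and $0\le\beta\le\epsilon$. Call such an answer a *probe* of $e$. There are at most $2n$ probes.

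The likelihood of a history factorizes over the signs. Let $M_e$ be the posterior mean of $\chi_e$ under $\mathbb Q_0$. Under both $\mathbb Q_0$ and $\mathbb Q_s$, the likelihood is proportional to $\prod_e(1+M_e\chi_e)$.

If $e$ is unpaired at shift $s$, its posterior mean under $\mathbb Q_s$ is therefore also $M_e$. If it is paired with $e'$, the posterior mean is
$$\frac{M_e+M_{e'}/2}{1+M_eM_{e'}/2}=M_e+\frac{(1-M_e^2)\,M_{e'}}{2+M_eM_{e'}},$$
which is within $|M_{e'}|$ of $M_e$. Given the history, the success probabilities of a probe of $e$ under $\mathbb Q_0$ and $\mathbb Q_s$ thus differ by at most $\epsilon|M_{e'}|$. Different shifts give $e$ different partners. So the probe's contribution, averaged over $s$, is at most
$$C\epsilon^2\|M\|_2^2/K\le C\epsilon^3\|M\|_2^2 .$$

*Step 3: the size of $M$.* Under $\mathbb Q_0$, the vector $M$ is a martingale started at zero, and it moves only at probes. By Bayes' rule, a probe of $e$ changes only $M_e$. The size of the change is $\beta(1-M_e^2)$ divided by the conditional probability of the answer, which is at most $C\epsilon$. Orthogonality of martingale increments gives $\mathbb E_{\mathbb Q_0}\|M\|_2^2\le Cn\epsilon^2$ at every stopping time.

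Apply this just before each of the at most $2n$ probes. Together with Step 1,
$$\frac1K\sum_s\mathrm{KL}(\mathbb Q_0\|\mathbb Q_s)\le C\left(n^2\epsilon^5+m\epsilon^3\right).$$
Now (10) and the triangle inequality give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)^2\le C\left(n^2\epsilon^5+m\epsilon^3\log K\right).$$
If $n\epsilon^{5/2}\le1$, then $n^2\epsilon^5\le n\epsilon^{5/2}$ and (iv) follows. Otherwise (iv) is trivial. $\square$

## Appendix B. Proofs for Section 4

### B1 Proof of Lemma 1

Each empirical average is sub-Gaussian with variance proxy $1/(4m)$, and different averages are independent. Under step 1, formula (1) involves at most $4K+1$ distinct averages with coefficients $\pm1$. Hoeffding's inequality and a union bound over $s$ give the first bound.

Under step 2, let $U_k=P(X\ge k)$ and $W_k=P(Y\ge k)$ for all integers $k$. Extend the estimates by $1$ for $k\le0$ and by $0$ for $k>K$. Then
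$$\hat g_s=\sum_{k\in\mathbb Z}(\hat U_k-\hat U_{k+1})\hat W_{s-k},$$
and the same identity holds without hats. Put $\xi=\hat U-U$ and $\zeta=\hat W-W$. Summation by parts gives
$$\hat g_s-g_s=\sum_kP(X=k)\,\zeta_{s-k}+\sum_kP(Y=s-k)\,\xi_k+\sum_k\xi_k\,(\zeta_{s-k}-\zeta_{s-k+1}).$$

In each of the first two sums, the squared coefficients add up to at most $\theta$. These sums are therefore $O(\sqrt{\theta\ell/m})$. Also $\max_k|\zeta_k|=O(\sqrt{\ell/m})$. Given such a $\zeta$, the third sum has $K$ independent centered terms and is $O(\sqrt K\,\ell/m)$. For suitable constants, each of these bounds holds for all $s$ with probability at least $1-\rho/4$. $\square$

### B2 Proof of Theorem 1

**(a)** We have $\theta\le1$ in $\mathcal P_{\rm ind}$ and $\theta\le L/K$ in $\mathcal P_{\rm den}$. For large $C_0$, Lemma 1 therefore gives $\max_s|\hat g_s-g_s|\le1/K$ in all three classes. The number of offers is $O(K^\gamma\ell)$.

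Since $X+Y\le K(V_f+V_a)$, we have $(s/K)g_s\le r_b(s/K)$. Conversely, $V_f+V_a\ge z$ implies $X+Y\ge\max\{0,\lceil Kz\rceil-2\}$. Hence
$$r_b^*-2/K\le\max_s\,(s/K)g_s\le r_b^* .$$
Each $(s/K)g_s$ is estimated to within $2/K$. It follows that $|\hat r_b-r_b^*|\le4/K$ and $r_b(\hat z)\ge r_b^*-6/K$.

**(b)** Use Lemma 2 with $S=1$ and the largest $K_1$ for which $c_0\epsilon_1\ge30\epsilon$. Suppose a procedure as in the statement exists. After it stops, post its output price for $\lceil\epsilon_1^{-2}\log K_1\rceil$ further periods. Let $E$ be the event that the average revenue in these periods exceeds $10+2c_0\epsilon_1$.

By (ii), (iii) and Hoeffding's inequality, $\mathbb P_0(E)=o(1)$ and $\mathbb P_1(E)\ge2/3-o(1)$. But (iv) gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le Cc+o(1)$. For small $c$ this is a contradiction. $\square$

## Appendix C. Proofs for Sections 5 and 6

### C1 Proof of Lemma 3

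This is the usual upper confidence bound argument [2]. The learner restarts on blocks of lengths $N=1,2,4,\dots$. In a block it uses a price grid of mesh $1/K$, with $K=\lceil N^{1/\kappa}\rceil$. Rounding prices down to the grid loses at most $2/K$ per period.

The learner tracks $D$ Bernoulli means:

- in the bundled format, the values $G(z)$, so $D=O(K)$;
- in the unbundled format for $\mathcal P_{\rm all}$, the values $\bar F_f(p)$ and $H(p,q)$, so $D=O(K^2)$;
- in the unbundled format under independence, the values $\bar F_f(p)$ and $\bar F_a(q)$, so $D=O(K)$.

A mean observed $k$ times in the block receives the upper estimate $\min\{1,\text{average}+\sqrt{C\log T/k}\}$, or $1$ if $k=0$. The learner posts the grid offer whose revenue is largest under these estimates.

With probability at least $1-1/(3T)$, every estimate exceeds its mean by an amount in $[0,C\sqrt{\log T/\max\{k,1\}}]$. By Cauchy–Schwarz, these excesses, summed over all observations in a block, are $O(\sqrt{DN\log T})$.

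In the first two cases, a period's loss against the best grid offer is at most twice the sum of the excesses of the means observed in that period. In the third case, write $U=\bar F_f(p)$ and $W=\bar F_a(q)$, with upper estimates $U^+$ and $W^+$. The loss is at most
$$U^+(p+qW^+)-U(p+qW)\le2(U^+-U)+U(W^+-W).$$
The last term is the conditional expectation of $d_f(W^+-W)$, and $W$ is observed exactly when $d_f=1$. (This is the ex-post accounting of [19].) By Azuma's inequality, replacing one by the other costs $O(\sqrt{N\log T})$ in each block, with total failure probability at most $1/(3T)$.

In every case, a block loses
$$O\big(N/K+\sqrt{DN\log T}\big)=O\big(N^{1-1/\kappa}\sqrt{\log T}\big)$$
against $r_i^*$. Summing over blocks, the expected revenues of the first $n$ offers total between $nr_i^*-O(n^{1-1/\kappa}\sqrt{\log T})$ and $nr_i^*$. By Azuma's inequality, with probability at least $1-1/(3T)$ the realized revenue is within $O(\sqrt{n\log T})$ of this total for all $n\le T$. $\square$

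### C2 Proof of Lemma 4

Let $i$ be the current format and $i'$ the other. If (2) holds, then
$$r_i^*\le\hat\mu(n)+w(n)<\nu-\Delta\le r_{i'}^* .$$
If it fails, then $\hat\mu(n)\ge r_{i'}^*-2\Delta-w(n)$. We also have $\hat\mu(n)\ge r_i^*-w(n)$, and the two inequalities give the claim. $\square$

### C3 Proof of Theorems 2 and 3

Since $e_1(\gamma,\kappa)=\gamma/(\gamma+1)$, Theorem 2 is the case $S=1$ of Theorem 3. For $\kappa=3$, the solution of (3) is $a_S=\frac12-\big(\frac12-\frac1\gamma\big)3^{1-S}$, which gives the displayed exponents.

**Upper bound.** The guarantees of Theorem 1(a) and of the at most $S+1$ learners all hold with probability at least $1-(S+2)/T$. The complementary event contributes $O(S)$ to the regret. Algorithm 1 takes $O(R\log T)$ periods.

On the good event, phase $j$ begins with $|\nu-r^*_{i_{j+1}}|\le\Lambda R^{-a_j}$. For $j=1$ this is Theorem 1(a). For $j\ge2$ it holds because $i_{j+1}=i_{j-1}$ and, by (3),
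$$w\big(\lceil R^{1+a_{j-1}}\rceil\big)\le\Lambda R^{-a_j}.$$

Since $a_S\le1/(\kappa-1)$, we have $nw(n)\le\Lambda T^{1-1/\kappa}\le\Lambda R$ for all $n\le T$. Suppose phase $j$ lasts $n+1$ periods. Then $n\le R^{1+a_j}$, and either $n=0$ or (2) failed at $n$. By Lemma 4, the phase loses at most $3\Lambda R+2$.

A switch triggered by (2) leads to the better format, where the final learner loses at most $\Lambda R$. The total regret is $O(SR\log T)$.

**Lower bound.** Use (3) with $\kappa=3$, and put $R=T^{1/(1+a_S)}$. Set
$$K_j=\lceil R^{a_j}\log T\rceil,\qquad t_0=0,\qquad t_j=\lfloor R^{1+a_j}/2\rfloor .$$
Then $t_{j-1}=o(t_j)$ and $t_S=\lfloor T/2\rfloor$. Lemma 2 applies, because in $\mathcal P_{\rm den}$ we have $3a_1=6/5>2a_S$.

Suppose that, along some sequence of horizons, there are $S$-switch policies with worst-case regret $o(R/\log T)$. Define the following events.

- $E_0$: the policy makes more than $R$ costly offers.
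- $E_j$, for $1\le j\le S$: it uses format $i_j$ throughout $(t_{j-1},t_j]$, and makes at most $R$ costly offers up to time $t_j$.
- $E_{S+1}$: it uses format $i_{S+1}$ throughout $(t_S,T]$.

These events cover all histories. Indeed, suppose none of $E_0,\dots,E_S$ occurs. Then each interval $(t_{j-1},t_j]$ contains a period in format $i_{j+1}$. As $A_0=i_1$, all $S$ switches are used by time $t_S$, and so $E_{S+1}$ occurs.

By (i), the gaps sum to at least $0.02R$ on $E_0$. On $E_{S+1}$ they sum to at least $c_0\epsilon_ST/4\ge cR/\log T$ whenever the event in (ii) holds. Hence $\mathbb P_0(E_0)$ and $\mathbb P_0(E_{S+1})$ are $o(1)$.

Now let $1\le j\le S$. Under $\Pi_j$, whenever $E_j$ and the event in (iii) both hold, the gaps sum to at least
$$3c_0\epsilon_j(t_j-t_{j-1})\ge cR/\log T .$$
Hence $\mathbb P_j(E_j)=o(1)$.

Stop the policy after period $t_j$, or just before any offer that would violate $E_j$. Then $E_j$ is the event that the stopped policy completes $t_j$ periods. The stopped policy makes at most $R$ costly offers and at most $t_{j-1}$ offers in format $i_{j+1}$. Also $t_{j-1}\ge R$ for $j\ge2$ and large $T$. Since $\gamma a_j\ge1$, and $3a_j=1+a_{j-1}$ for $j\ge2$, property (iv) gives
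$$|\mathbb P_0(E_j)-\mathbb P_j(E_j)|^2\le C\left(R\epsilon_j^\gamma+t_{j-1}\epsilon_j^3\log K_j\right)=O(\log^{-2}T).$$

Thus all $S+2$ events have probability $o(1)$ under $\mathbb P_0$, although they cover every history. This contradiction proves $\mathcal R_S(T)=\Omega(R/\log T)$. $\square$
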